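# THIN LIMITS OF SYMMETRIC ELASTIC PLATES WITH ARBITRARY THICKNESS PROFILES, AND THE WORST CASE UNDER THICKNESS UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider isotropic, linearly elastic plates which are symmetric about their midplane, and are loaded and clamped through a central layer. Their thickness lies between $\varepsilon h_-$ and $\varepsilon h_+$, where $h_\pm$ are positive Lipschitz functions. Neither periodicity nor a bound on the slope of the faces is assumed. We prove that, under in-plane loads, every limit as $\varepsilon\to0$ is a local plate model. The limiting mean thicknesses $\theta$ and Hooke's laws $B$ are exactly those satisfying $h_-A\le B\le\theta A$ and $\theta\le h_+$, where $A$ is the plane stress tensor. In bending, without a volume constraint, the limiting rigidities are exactly the tensors between $h_-^3A/12$ and $h_+^3A/12$.

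It follows that worst-case design and dimension reduction do not commute. For a cost depending on the in-plane displacement and a thickness uncertainty of amplitude $m$, the plane stress model gives the first-order penalty $m\int|Ae(u):e(p)|$ of Allaire and Dapogny. The three-dimensional plate gives $m\int|e(u)|_A\,|e(p)|_A$, which may be positive when the former vanishes.

## Contents

1. Introduction
2. General setting and main notations
3. Thin limits under in-plane loads
4. Worst-case design under uncertainties over the thickness
5. Thin limits in bending

## 1. Introduction

A manufacturing tolerance usually bounds the distance between the actual and the nominal boundary of a part, and says little about the form of the error. Allaire and Dapogny [1] treat such uncertainties by linearization, in two settings:

- *The thickness of a plate* is perturbed. It enters a two-dimensional model as a scalar factor in front of the Hooke's law [1, §3.3].
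- *The boundary of a shape* is moved by a Lipschitz deformation, of which only the amplitude is bounded [1, §4.4].

A plate is also a three-dimensional shape, and an error on its thickness is a motion of its faces. The two settings thus describe the same event, and one may ask whether they predict the same worst case when the plate is thin. To answer, one needs to know all the behaviors that a thin plate can exhibit when its thickness varies arbitrarily between two bounds.

This last question has been approached from two sides. The first one assumes a structure on the oscillations. Kohn and Vogelius [9, 10] derived bending models for periodic thickness variations, according to the ratio between period and thickness, and discussed their role in optimal design.

The second one dispenses with periodicity, but relies on uniform coercivity. Damlamian and Vogelius [8] and Bukal and Velčić [5] obtain local limits for heterogeneous plates with flat faces. Braides, Fonseca and Francfort [4] allow general profiles, for energies which control the full gradient. In linear elasticity with rough faces, no uniform Korn inequality is available, and locality itself is in doubt: three-dimensional elastic media of unbounded contrast can have nonlocal limits [6]. For compliance minimization among plates which need not be bounded by graphs, see [3].

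This article determines all the limits for symmetric plates whose thickness is bounded from below. They are local, and they fill the whole interval allowed by the elementary energy bounds (Theorems 1 and 6). To our knowledge, neither fact was known. Two ingredients are involved: a cutoff which needs no Korn inequality, and a profile made of three families of grooves, whose depths are set by the eigenvalues of the desired tensor. We deduce the exact thin limit of the worst-case functional, and its linearization (Theorem 5).

The grooves are drawn from a planar construction, in which holes of small area make one strain free while all orthogonal stresses are still carried. This operation is not new. It stems from the thin-wall microstructures of [16, 12, 13] and the extremal materials of [11, 14]; see also [7]. In full generality, it is the key step in Bogdan's recent description of the G-closure of a solid with voids [2, Theorem 8]. We need a local version of it which can be nested, so we include a proof (Proposition 4).

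Section 2 recalls the plane stress problem. Section 3 characterizes the limits under in-plane loads, Section 4 applies this to worst-case design, and Section 5 deals with bending.

## 2. General setting and main notations

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be relatively open and nonempty, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. The space $V=H^1_{\Gamma_D}(\Omega)^2$ is equipped with the norm $\|e(v)\|_{L^2}$, where $e(v)$ is the strain tensor.

Given a load $\ell\in V^*$ and a bounded, uniformly positive field $B$ of symmetric Hooke's laws, we denote by $u_B\in V$ the solution to
$$\int_\Omega Be(u_B):e(v)\,dx=\ell(v)\qquad\forall v\in V. \tag{1}$$
The plane stress model of a plate with thickness $h$ corresponds to $B=hA$, and we then write $u_h$.

The cost of a displacement is
$$F(v)=\int_\Omega j(v)\,dx+\int_{\Gamma_N}k(v)\,ds,$$
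where $j,k$ are of class $\mathcal C^2$ with bounded Hessians. They may also depend measurably on $x$, with uniform bounds. Thus $F$ is sequentially weakly continuous on $V$. The nominal cost is $\mathcal C(h)=F(u_h)$, and the adjoint state $p_h\in V$ solves
$$\int_\Omega hAe(p_h):e(v)\,dx=-dF(u_h)(v)\qquad\forall v\in V. \tag{2}$$
The worst-case functional of [1, §3.3] and its linearization are
$$\mathcal J(h)=\sup_{\|s\|_{L^\infty}\le m}\mathcal C(h+s),\qquad \widetilde{\mathcal J}(h)=\mathcal C(h)+m\int_\Omega|Ae(u_h):e(p_h)|\,dx. \tag{3}$$

**Notations.** The space of symmetric $d\times d$ matrices is $\mathcal S_d$, the canonical basis vectors are $\mathbf e_i$, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. We regard $\mathbb R^2$ and $\mathcal S_2$ as subspaces of $\mathbb R^3$ and $\mathcal S_3$. A prime denotes the horizontal part of a vector or matrix. Inequalities between Hooke's laws are meant in the sense of quadratic forms.

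The three-dimensional Hooke's law $\mathbb A$ is isotropic and positive definite. The plane stress tensor is defined by
$$A\xi:\xi=\min\{\mathbb A\hat\xi:\hat\xi\ ;\ \hat\xi\in\mathcal S_3,\ \hat\xi'=\xi\},\qquad \xi\in\mathcal S_2.$$
Equivalently, $A^{-1}\sigma:\tau=\mathbb A^{-1}\sigma:\tau$ for $\sigma,\tau\in\mathcal S_2$. We set $|\xi|_A=(A\xi:\xi)^{1/2}$.

## 3. Thin limits under in-plane loads

### 3.1. Description of the model problem

Fix Lipschitz functions $h_\pm$ and constants $h_0,h_1$ with $0<h_0\le h_-\le h_+\le h_1$. A *profile* is a lower semicontinuous function $H$ on $\Omega$ such that $h_-\le H\le h_+$. For $0<\varepsilon\le 1$, it defines the connected open set
$$P=\{(x,x_3)\in\Omega\times\mathbb R\ ;\ 2|x_3|<\varepsilon H(x)\}.$$
The *core* of $P$ is the slab $\{2|x_3|<\varepsilon h_0\}$.

We put $z=x_3/\varepsilon$. Gradients and strains always refer to the physical variables $(x,x_3)$. Integrals over $P$, and the associated $L^2$ norm $\|\cdot\|_P$, refer to the measure $dx\,dz$.

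Let $X$ be the space of fields $\varphi\in H^1_{\rm loc}(P)^3$ with $e(\varphi)\in L^2(P)$ which vanish on the lateral boundary of the core above $\Gamma_D$. By Korn's inequality on the core and on balls, such fields are $H^1$ in the core, and $\|e(\varphi)\|_P$ is a Hilbert norm on $X$. If $H$ is Lipschitz, $X$ is the usual subspace of $H^1(P)^3$.

Let $\overline\varphi\in V$ be the mean of $\varphi'$ across the core. The displacement $U\in X$ of the plate solves
$$\int_P\mathbb Ae(U):e(\varphi)=\ell(\overline\varphi)\qquad\forall\varphi\in X. \tag{4}$$
By symmetry, $U_3$ is odd in $x_3$. The mean displacement, the stress and the stress resultant are
$$u=\overline U,\qquad \sigma=\mathbb Ae(U),\qquad N=\int\sigma'\,dz.$$
Here $\sigma$ is extended by zero and viewed as a function of $(x,z)\in\Omega\times\mathbb R$.

Since $\|\overline\varphi\|_V\le C\|e(\varphi)\|_P$, we have, uniformly in $\varepsilon$ and $H$,
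$$\|u\|_V^2+\|N\|_{L^2}^2+\|\sigma\|_P^2\le C\,\ell(u)\le C\|\ell\|_{V^*}^2. \tag{5}$$
Taking $\varphi=v\in V$ in (4) gives
$$\int_\Omega N:e(v)\,dx=\ell(v)\qquad\forall v\in V. \tag{6}$$

**Definition 1.** Let $\varepsilon_n\to0$. The plates $(\varepsilon_n,H_n)$ *converge to* $(\theta,B)$ if $H_n\rightharpoonup\theta$ weakly-$*$ in $L^\infty(\Omega)$ and, for every $\ell\in V^*$,
$$u_n\rightharpoonup u_B\ \text{ in }V,\qquad N_n\rightharpoonup Be(u_B)\ \text{ in }L^2(\Omega).$$

Let $\mathcal G$ be the set of measurable pairs $(\theta,B)$, with $B$ symmetric, such that
$$h_-A\le B\le\theta A,\qquad\theta\le h_+\qquad\text{a.e. in }\Omega .$$

**Theorem 1.** *Let $\varepsilon_n\to0$.*

*(i) For every sequence of profiles $H_n$, a subsequence of the plates $(\varepsilon_n,H_n)$ converges to an element of $\mathcal G$.*

*(ii) Every element of $\mathcal G$ is the limit of plates $(\varepsilon_n,H_n)$ with Lipschitz profiles $H_n$.*

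No uniform bound on the Lipschitz constants is claimed in (ii).

### 3.2. Locality of the limit behavior

A thin rib may tilt by a large amount at almost no cost in energy. Hence $U-\overline U$ need not be small, and multiplying it by a cutoff function $\zeta$ creates an uncontrolled strain. We use instead the identity
$$e(\zeta W+\psi\nabla\zeta)=\zeta\,e(W)+\nabla\zeta\odot(W+\nabla\psi)+\psi\,\nabla^2\zeta, \tag{7}$$
valid in any dimension for a vector field $W$ and a scalar $\psi$. It only requires $W$ to be small *up to the gradient of a small function*. The next lemma shows that this holds for every profile.

**Lemma 2.** *Let $U\in X$, with $U_3$ odd in $x_3$. There is $\psi\in H^1_{\rm loc}(P)$, with zero mean across the core, such that*
$$\|U-\overline U+\nabla\psi\|_P\le2\varepsilon h_1\|e(U)\|_P,\qquad\|\psi\|_P\le\varepsilon^2h_1^2\|e(U)\|_P.$$

*Proof.* Let $\psi$ be the function $\int_0^{x_3}U_3(x,t)\,dt$, minus its mean across the core. Put $R=U-\overline U+\nabla\psi$. Then
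$$R_3=2U_3=2\partial_3\psi,\qquad\partial_3R=\partial_3U+\nabla U_3=2e(U)\mathbf e_3.$$
The three components of $R$ have zero mean across the core. Each vertical section of $P$ is an interval of length at most $\varepsilon h_1$. Both estimates follow from the one-dimensional Poincaré inequality on these intervals. $\square$

**Lemma 3.** *Fix $\ell$, and consider plates $P_n$ with $\varepsilon_n\to0$, such that $u_n\rightharpoonup u$ in $V$ and $\sigma_n\rightharpoonup\sigma$ in $L^2(\Omega\times\mathbb R)$.*

*(i) The limit stress is planar: $\sigma\mathbf e_3=0$.*

*(ii) Let $\Phi(x,z)$ belong to $\mathcal C_c^\infty(\Omega\times\mathbb R)$. Let $\tau_n\rightharpoonup\tau$ in $L^2(\Omega;\mathcal S_2)$, with $\operatorname{div}\tau_n=0$ and $\operatorname{supp}\Phi\cap(\operatorname{supp}\tau_n\times\mathbb R)\subset\{2|z|<H_n\}$. Then*
$$\int_{P_n}\Phi\,\tau_n:e(U_n)\longrightarrow\int_{\Omega\times\mathbb R}\Phi\,\tau:e(u)\,dx\,dz .$$

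*Proof.* (i) For $a\in\mathbb R^3$ and $\Phi\in\mathcal C_c^\infty(\Omega\times\mathbb R)$, test (4) with $\varphi=\varepsilon_n a\int_0^z\Phi(x,t)\,dt$. We have $e(\varphi)=\Phi\,a\odot\mathbf e_3+O(\varepsilon_n)$ and $\|\overline\varphi\|_V=O(\varepsilon_n)$. Hence $\int\Phi\,\sigma\mathbf e_3\cdot a=0$.

(ii) Let $\psi_n$ be given by Lemma 2. In almost every horizontal plane, the field $\varphi=\Phi(U_n'-u_n)+\psi_n\nabla_x\Phi$ is $H^1$ near the compact set $\operatorname{supp}\Phi(\cdot,z)\cap\operatorname{supp}\tau_n$. Multiplying it by a cutoff equal to $1$ near this set does not change $\tau_n:e(\varphi)$. Hence $\int\tau_n:e(\varphi)\,dx=0$.

Put $\zeta=\int\Phi\,dz$. The planar form of (7) and Lemma 2 yield
$$\int_{P_n}\Phi\,\tau_n:e(U_n)=\int_\Omega\zeta\,\tau_n:e(u_n)+O(\varepsilon_n)=-\int_\Omega\tau_n:\nabla\zeta\odot u_n+O(\varepsilon_n).$$
Since $u_n\to u$ in $L^2$, we may pass to the limit and integrate by parts again. $\square$

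*Proof of Theorem 1 (i).* With (7) at hand, we can follow the scheme of Murat and Tartar [15].

• *Extraction.* By (5) and the separability of $V^*$, there are a subsequence and bounded linear operators $S,T$ such that $H_n\rightharpoonup\theta$ and, for all $\ell$,
$$u_n\rightharpoonup S\ell,\qquad N_n\rightharpoonup T\ell.$$
By (6) and (5), $\|\ell\|^2_{V^*}\le\|N_n\|^2_{L^2}\le C\ell(u_n)$. Thus $S:V^*\to V$ is coercive, hence invertible. Put $\mathcal N=TS^{-1}$.

• *Convergence of the energy densities.* Consider two loads $\ell,\ell^\sharp$, with limit displacements $u,u^\sharp$, and let $\zeta\in\mathcal C_c^\infty(\Omega)$. By (7) and Lemma 2, the field
$$\varphi=\zeta(U_n^\sharp-u_n^\sharp)+\psi_n^\sharp\nabla\zeta$$
belongs to $X$, and $\overline\varphi=0$. Using it in the equation for $U_n$ gives
$$\int_{P_n}\zeta\,\sigma_n:e(U_n^\sharp)=\int_\Omega\zeta\,N_n:e(u_n^\sharp)+O(\varepsilon_n).$$
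By (6), the last integral equals $\ell(\zeta u_n^\sharp)-\int_\Omega N_n:\nabla\zeta\odot u_n^\sharp$, in which we can pass to the limit. Therefore
$$\int_{P_n}\zeta\,\mathbb Ae(U_n):e(U_n^\sharp)\longrightarrow\int_\Omega\zeta\,\mathcal N(u):e(u^\sharp). \tag{8}$$

• *Locality.* The left-hand side of (8) is symmetric in the two loads. So, for all $u,u^\sharp\in V$,
$$\mathcal N(u):e(u^\sharp)=\mathcal N(u^\sharp):e(u)\quad\text{a.e.} \tag{9}$$
Given $O\Subset\Omega$, choose $v_\xi\in V$, linear in $\xi\in\mathcal S_2$, with $e(v_\xi)=\xi$ in $O$. Define $B\xi=\mathcal N(v_\xi)$ in $O$. By (9), $B$ is symmetric and $\mathcal N(u)=Be(u)$ in $O$ for every $u$. In particular, the definitions agree on overlapping sets, and $\mathcal N(u)=Be(u)$ in $\Omega$.

• *Bounds.* Let $\xi\in\mathcal S_2$, and let $\hat\xi$ be its minimizing extension in the definition of $A$. Pointwise in $P_n$,
$$\mathbb Ae(U_n):e(U_n)\ge2\sigma_n:\hat\xi-A\xi:\xi,\qquad \mathbb Ae(U_n):e(U_n)\ge2A\xi:e(U_n)-A\xi:\xi. \tag{10}$$
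Multiply the first inequality by $\zeta\ge0$, and use (8) and Lemma 3 (i).

Multiply the second one by $\Phi\in\mathcal C_c^\infty(\{2|z|<h_-\})$, with $0\le\Phi\le\zeta$. Use (8) and Lemma 3 (ii) with $\tau_n=A\xi$, then let $\Phi$ increase to $\zeta\,1_{\{2|z|<h_-\}}$. We obtain, almost everywhere,
$$\begin{aligned}Be(u):e(u)&\ge2Be(u):\xi-\theta A\xi:\xi,\\ Be(u):e(u)&\ge h_-\big(2A\xi:e(u)-A\xi:\xi\big).\end{aligned} \tag{11}$$
The choice $u=v_\xi$ gives $h_-A\le B\le\theta A$. Finally, the limit of (6) shows that $S\ell=u_B$. $\square$

### 3.3. Releasing a strain by small perforations

This subsection is purely two-dimensional, and no Hooke's law is involved. We write
$$\operatorname{Ai}\phi=\begin{pmatrix}\partial_{22}\phi&-\partial_{12}\phi\\-\partial_{12}\phi&\partial_{11}\phi\end{pmatrix}.$$
On a simply connected, bounded Lipschitz domain, the divergence-free symmetric fields in $L^2$ are exactly the fields $\operatorname{Ai}\phi$ with $\phi\in H^2$.

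**Definition 2.** Let $E$ be a subspace of $\mathcal S_2$, $O\subset\mathbb R^2$ a bounded open set, $\gamma\in L^2(O;E)$ and $\eta>0$. A *release of $\gamma$ in $O$ with accuracy $\eta$* consists of compact sets $K\subset Z\subset O$, a field $w\in\mathcal C_c^\infty(O)^2$, and fields $\rho_\sigma\in L^2(\mathbb R^2;\mathcal S_2)$ depending linearly on $\sigma\in E^\perp$, such that:

- $|Z|\le\eta$ and $\|\gamma+e(w)\|_{L^2(O\setminus K)}\le\eta$;
- $\rho_\sigma$ is divergence-free, vanishes outside $Z$, and $\|\rho_\sigma\|_{L^2}\le\eta|\sigma|$;
- $\sigma+\rho_\sigma=0$ in a neighborhood of $K$.

Once the holes $K$ are cut, the strain $\gamma$ costs almost nothing, while the stresses in $E^\perp$ get around the holes almost undisturbed.

**Proposition 4.** *If $E$ is spanned by invertible matrices, releases exist for all $O$, $\gamma$ and $\eta$.*

*Proof.* Call $E$ *good* if the conclusion holds for it.

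• *Step 1: a sum of good spaces is good.* Write $\gamma=\gamma_1+\gamma_2$, with $\gamma_i\in L^2(O;E_i)$. Release $\gamma_1$ in $O$, with an accuracy at most $\eta/3$ and so small that $\|\gamma_2\|_{L^2(Z_1)}\le\eta/3$. Then release $\gamma_2$ in $O\setminus Z_1$ with accuracy $\eta/3$. The compact sets $Z_1,Z_2$ are disjoint, so we may take the unions of the sets and the sums of the fields.

Moreover, for an invertible matrix $L$, the change of variables
$$x=Ly,\qquad w\mapsto L^{-T}w,\qquad\rho\mapsto L\rho L^T$$
shows that $\mathbb RL^{-T}\xi L^{-1}$ is good whenever $\mathbb R\xi$ is. It is therefore enough to treat $E=\mathbb R\xi$ for $\xi=\mathbf e_1\odot\mathbf e_2$ and for $\xi=I$.

• *Step 2: reduction to the torus.* Suppose that the constant strain $\xi$ has releases of any accuracy $\eta_1$ on $\mathbb T=\mathbb R^2/\mathbb Z^2$, all objects in Definition 2 being periodic. We show that $\mathbb R\xi$ is good.

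By density, assume $\gamma=q\xi$ with $q\in\mathcal C_c^\infty(O)$. Choose $\zeta\in\mathcal C_c^\infty(O)$, equal to $1$ near $\operatorname{supp}q$, with $|\operatorname{supp}\nabla\zeta|\le\eta/2$.

Rescale the periodic release to period $\delta\le1$. This gives $K^\delta$, $Z^\delta$, $\rho_\sigma^\delta$ and $w^\delta=\delta w(\cdot/\delta)$. On a disc containing $\overline O$, write $\rho^\delta_\sigma=\operatorname{Ai}\phi_\sigma$, with $\phi_\sigma$ orthogonal to the affine functions. Then $\|\phi_\sigma\|_{H^2}\le C\eta_1|\sigma|$, uniformly in $\delta$. Set
$$K=K^\delta\cap\operatorname{supp}q,\qquad Z=(Z^\delta\cap\operatorname{supp}\zeta)\cup\operatorname{supp}\nabla\zeta,$$
and use the fields $\operatorname{Ai}(\zeta\phi_\sigma)$ and $qw^\delta$. Since
$$\gamma+e(qw^\delta)=q\,(\xi+e(w^\delta))+\nabla q\odot w^\delta,$$
this is a release with accuracy $\eta$ if first $\eta_1$, then $\delta$, is small enough.

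• *Step 3: the case $\xi=\mathbf e_1\odot\mathbf e_2$.* Let $J_t=[-t,t]+\mathbb Z$. Let $\beta$ be smooth and $1$-periodic, with derivative $\dot\beta=1$ outside $J_t$. For an integer $k$, put
$$K=\{ky_1\in J_t\}\cap\{y_2\in J_t\},\qquad Z=\{ky_1\in J_{2t}\}\cup\{y_2\in J_{2t}\}.$$
The matrices $\sigma\in\xi^\perp$ are diagonal, and we set
$$\rho_\sigma=-\operatorname{diag}\big(\sigma_{11}1_{J_{2t}}(y_2),\ \sigma_{22}1_{J_{2t}}(ky_1)\big),\qquad w=\Big(-\beta(y_2),\ \tfrac1k\beta(ky_1)\big(\dot\beta(y_2)-1\big)\Big).$$
The field $\rho_\sigma$ is divergence-free, and $\sigma+\rho_\sigma=0$ near $K$. Also,
$$\xi+e(w)=\big(1-\dot\beta(ky_1)\big)\big(1-\dot\beta(y_2)\big)\,\xi+\tfrac1k\beta(ky_1)\ddot\beta(y_2)\,\mathbf e_2\otimes\mathbf e_2 .$$
The first term vanishes outside $K$. It suffices to take $t$ small, then $k$ large.

Thus every space spanned by matrices of negative determinant is good. This includes $\pi^\perp$ for every $\pi\in\mathcal S_2$. Indeed, in an eigenbasis of $\pi$ this space contains $\mathbf e_1\odot\mathbf e_2$, and having a negative determinant is an open condition.

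• *Step 4: the case $\xi=I$.* Let $Y=(-\frac12,\frac12)^2$, and let $Q\subset Y$ be a closed concentric square. The frame $O_0=\mathbb T\setminus Q$ is connected, and we take $|O_0|$ as small as needed.

Near the midpoint of the lower side of $Q$, use local coordinates $y$ centered at that point, with a small unit of length $t$. In these coordinates, put
$$L_\pm=\{0<y_2<3,\ |y_1\mp y_2|<1\},\qquad C_\pm=\{3<y_2<4,\ |y_1\mp3|<1\},$$
$$d_\pm=(\pm1,1),\qquad\pi_\pm=\begin{pmatrix}0&\pm1\\\pm1&1\end{pmatrix}.$$
The matrices $\pi_\pm$ are invertible, and $\pi_\pm\mathbf e_2=(d_\pm\otimes d_\pm)\mathbf e_2=d_\pm$. To each point of $\mathbb T$ we assign a space $\Sigma(y)$ of allowed stresses:

| Region | $\Sigma(y)$ |
|---|---|
| $O_0$ | $I^\perp$ |
| $O_1=L_+\cap L_-$ | $\operatorname{span}(d_+\otimes d_+,\,d_-\otimes d_-)=\operatorname{diag}(1,-1)^\perp$ |
| $O_2,O_3=L_\pm\setminus\overline{L_\mp}$ | $\mathbb R\,d_\pm\otimes d_\pm$ |
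| $O_4,O_5=C_\pm$ | $\mathbb R\,\pi_\pm$ |
| elsewhere | $\mathcal S_2$ |

By Step 3, the space $\Sigma^\perp$ is good on each of $O_1,\dots,O_5$.

*(a) Trace-free stresses are carried.* Let $\sigma\in I^\perp$, and write $\sigma\mathbf e_2=c_+d_++c_-d_-$. Consider the field equal to $\sigma$ in $\{y_2<0\}$, and to
$$\sum_\pm c_\pm\big(1_{L_\pm}d_\pm\otimes d_\pm+1_{C_\pm}\pi_\pm\big)$$
in $O_1,\dots,O_5$. It is divergence-free in the simply connected polygonal domain obtained by gluing these five pieces to the half-plane. There it equals $\sigma+\operatorname{Ai}\phi$, with $\phi=0$ in the half-plane.

Extend $\phi$, linearly in $\sigma$, to a compactly supported function in $H^2(\mathbb R^2)$. Back on $\mathbb T$, we obtain a divergence-free field $\rho^0_\sigma$ with $\|\rho_\sigma^0\|_{L^2}\le Ct|\sigma|$. It is supported in a closed half-disc $Z^0\subset Q$ of radius $Ct$ which contains the five pieces. On each piece, $\sigma+\rho^0_\sigma$ is a constant element of $\Sigma$.

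*(b) No mean pressure is carried.* Let $\tau\in L^2(\mathbb T;\mathcal S_2)$ be divergence-free, with $\tau(y)\in\Sigma(y)$ a.e. We claim that $\int_{\mathbb T}\tau:I=0$.

In $C_\pm$ we have $\tau=c_\pm\pi_\pm$ and $\pi_\pm\nabla c_\pm=0$, so $c_\pm$ is constant. In $L_+\cup L_-$ we have $\tau=\sum_\pm\alpha_\pm d_\pm\otimes d_\pm$, and equilibrium gives $d_\pm\cdot\nabla\alpha_\pm=0$. Continuity of the traction across $\{y_2=3\}$ then forces $\alpha_\pm=c_\pm$ in $L_\pm$. In particular, $\tau$ is constant in the triangle $O_1$.

Let $\sigma^0$ be the trace-free matrix such that $\sigma^0\mathbf e_2=\tau|_{O_1}\mathbf e_2$. Near $y=0$, the field $(\tau-\sigma^0)1_{\{y_2<0\}}$ is trace-free and divergence-free. For any field $\kappa$ with these two properties, $\kappa_{11}-i\kappa_{12}$ is holomorphic. Our field vanishes on a half-disc, hence near $y=0$.

Unique continuation in the connected set $O_0$ now gives $\tau=\sigma^0$ in $O_0$. Thus $\tau-\sigma^0$ is divergence-free and supported in $Q$, so its integral is zero. This proves the claim.

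*(c) The strain $I$ is nearly free.* Let $\Pi(y)$ be the orthogonal projection onto $\Sigma(y)$. Among the $L^2$ fields with values in $\Sigma(y)$, those orthogonal to all $\Pi e(w)$, with $w$ smooth and periodic, are the divergence-free ones. By (b), they are orthogonal to $\Pi I$. Hence $\Pi I$ lies in the closure of the fields $\Pi e(w)$.

So there is a smooth periodic $w^0$ such that, up to an arbitrarily small error in $L^2$,
$$I+e(w^0)=qI+\sum_{i=1}^5\gamma_i1_{O_i},\qquad q\in\mathcal C_c^\infty(Y\setminus Q),\quad\gamma_i\in L^2(O_i;\Sigma^\perp).$$

*(d) Lamination of the frame.* We use a herringbone laminate, in the spirit of [11]. Take $\zeta\in\mathcal C_c^\infty(Y\setminus Q;[0,1])$, equal to $1$ on an open neighborhood $O_*$ of $\operatorname{supp}q$. In the coordinates of $\mathbb T$, let $\chi_k=\operatorname{sgn}\sin(2\pi ky_2)$. Let $r_k(y_2)$ be the periodic, mean-zero solution to $\ddot r_k=\chi_k$, so that $r_k\to0$ in $\mathcal C^1$. Put
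$$w^1=4q\,\dot r_k\,\mathbf e_1,\qquad\rho^1_\sigma=-4\sigma_{12}\operatorname{Ai}(\zeta r_k),\qquad\xi_\pm=I\pm4\,\mathbf e_1\odot\mathbf e_2,$$
and $O_\pm=O_*\cap\{\chi_k=\pm1\}$. Then $\det\xi_\pm=-3$, and as $k\to\infty$,
$$qI+e(w^1)=q\xi_+1_{O_+}+q\xi_-1_{O_-}+o(1)\quad\text{in }L^2 .$$
For large $k$ we have $\|\rho^1_\sigma\|_{L^2}\le5|O_0|^{1/2}|\sigma|$. On $O_\pm$, the stress $\sigma+\rho_\sigma^1=\sigma\mp4\sigma_{12}\,\mathbf e_1\otimes\mathbf e_1$ is constant and orthogonal to $\xi_\pm$. Fix such a $k$, and replace $w^1$ by a smooth $H^1$ approximation.

*(e) Conclusion.* Up to a small error, $I+e(w^0+w^1)$ is now concentrated on the seven disjoint open sets $O_1,\dots,O_5,O_+,O_-$. On each of them, it takes values in a good space, to which the constant stress $\sigma+\rho^0_\sigma+\rho^1_\sigma$ is orthogonal.

Release this strain in each of the seven sets. Add the resulting displacements to $w^0+w^1$, and the correctors of the seven constant stresses to $\rho^0_\sigma+\rho^1_\sigma$. Let $K$ be the union of the holes, and $Z=\overline{O_0}\cup Z^0$. This is a periodic release of $I$. Its accuracy is arbitrarily small if $|O_0|$ and $t$, and then the subsequent errors, are small enough. Step 2 concludes the proof. $\square$

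### 3.4. Realization of a prescribed Hooke's law

*Proof of Theorem 1 (ii).* By (5) and separability, the convergence in Definition 1 is induced by a distance on the triples $(H,\ \ell\mapsto u,\ \ell\mapsto N)$. On $\mathcal G$, convergence in $L^1$ implies convergence for this distance, by (1) and dominated convergence.

In view of part (i) and a diagonal argument, it suffices to construct sequences of profiles all of whose cluster points are as close to $(\theta,B)$ in $L^1$ as we wish. The profiles will be made Lipschitz at the end.

• *Reduction to constant data.* We may assume that $(\theta,B)=(h_-,h_-A)$ outside finitely many disjoint open squares $Q\Subset\Omega$, and that on each of these squares the pair is constant, with
$$\Big(\max_{\overline Q}h_-\Big)A\le B\le\theta A,\qquad\theta\le\min_{\overline Q}h_+ .$$
Such pairs are $L^1$-dense in $\mathcal G$. To see this, move $(\theta,B)$ slightly towards $(\bar h,\bar hA)$, where $\bar h=(h_-+h_+)/2$. Then average over small squares which fill most of the open set $\{h_-<h_+\}$.

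On a given square $Q$, diagonalize $B$ with respect to $A$:
$$B\xi_i=b_iA\xi_i,\qquad A\xi_i:\xi_j=\delta_{ij},\qquad b_1\le b_2\le b_3\le\theta .$$
After an arbitrarily small rotation of this basis, keeping the $b_i$ fixed, we may assume that the three matrices $\xi_i$ are invertible.

• *The profile.* Apply Proposition 4 three times, with accuracy $\eta\le1$ and $E=\mathbb R\xi_i$. Release $\xi_1$ in $Y$, then $\xi_2$ in $Y\setminus Z_1$, then $\xi_3$ in $Y\setminus(Z_1\cup Z_2)$. Extend the resulting objects $K_i,w_i,\rho^i$ periodically.

Since $A\xi_j\perp\xi_i$ for $i\ne j$, we may define
$$\tau_j=A\xi_j+\sum_{i<j}\rho^i_{A\xi_j}.$$
This field is divergence-free, has mean $A\xi_j$, and vanishes near $K_i$ for $i<j$. Moreover,
$$\|\xi_j+e(w_j)\|_{L^2(Y\setminus K_j)}+\|\tau_j-A\xi_j\|_{L^2(Y)}\le C\sqrt\eta. \tag{12}$$

Let $\widehat H=b_i$ on $K_i$, and $\widehat H=\theta$ elsewhere. Put
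$$H_n(x)=\widehat H(x/\varepsilon_n^2)\ \text{ in each square},\qquad H_n=h_-\ \text{ outside the squares}.$$
This is a profile: the $i$-th family of grooves is cut down to the thickness $b_i$.

• *Identification of the limit.* Let $(\theta^\eta,B^\eta)$ be a cluster point. Outside the squares $\theta^\eta=h_-$, so part (i) gives $B^\eta=h_-A$ there. In a square $Q$, we have $|\theta^\eta-\theta|\le C\eta$.

Fix a load, with limit displacement $u$, and extract further so that $\sigma_n\rightharpoonup\sigma$. By (5) and (1), $\limsup\|\sigma_n\|_{P_n}\le C\|u\|_V$. By Lemma 3 (i), $\sigma$ is planar. We estimate $\sigma:\xi_j$ above and below the level $b_j$.

First let $\Phi\in\mathcal C_c^\infty(Q\times\{2|z|>b_j\})$. The field $\varphi=\varepsilon_n^2\,\Phi\,w_j(x/\varepsilon_n^2)$ vanishes in the core, and
$$e(\varphi)=\Phi\,e(w_j)(x/\varepsilon_n^2)+O(\varepsilon_n).$$
Hence (4) gives
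$$\int_{P_n}\Phi\,\sigma_n:\xi_j=\int_{P_n}\Phi\,\sigma_n:\big(\xi_j+e(w_j)\big)(x/\varepsilon_n^2)+o(1).$$
On $P_n\cap\operatorname{supp}\Phi$ we have $x/\varepsilon_n^2\notin K_j$. The Cauchy–Schwarz inequality, periodic averaging and (12) yield
$$\Big|\int\Phi\,\sigma:\xi_j\Big|\le C\sqrt\eta\,\|\Phi\|_{L^2}\|u\|_V .$$

Next let $\Phi\in\mathcal C_c^\infty(Q\times\{2|z|<b_j\})$. In $Q$, we have $H_n\ge b_j$ on the support of $\tau_j(\cdot/\varepsilon_n^2)$. So Lemma 3 (ii) applies:
$$\int_{P_n}\Phi\,\tau_j(x/\varepsilon_n^2):\mathbb A^{-1}\sigma_n\longrightarrow\int\Phi\,A\xi_j:e(u).$$
Since $\sigma$ is planar, $A\xi_j:\mathbb A^{-1}\sigma=\sigma:\xi_j$. Replacing $\tau_j$ by $A\xi_j$ and using (12), we get
$$\Big|\int\Phi\,\big(\sigma-Ae(u)\big):\xi_j\Big|\le C\sqrt\eta\,\|\Phi\|_{L^2}\|u\|_V .$$

Together, the two estimates say that
$$\big\|\sigma:\xi_j-1_{\{2|z|<b_j\}}\,Ae(u):\xi_j\big\|_{L^2(Q\times\mathbb R)}\le C\sqrt\eta\,\|u\|_V. \tag{13}$$
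Integrate in $z$, and recall that $\int\sigma\,dz=B^\eta e(u)$ and $b_jA\xi_j=B\xi_j$. It follows that
$$\|(B^\eta-B)e(u)\|_{L^2(Q)}\le C\sqrt\eta\,\|u\|_V\qquad\forall u\in V. \tag{14}$$
Choosing $u$ affine on $Q$ gives $\|B^\eta-B\|_{L^2(Q)}\le C_Q\sqrt\eta$. The squares were fixed before $\eta$, so this is the required approximation.

• *Lipschitz profiles.* Fix $\varepsilon$ and a profile $H$. The Lipschitz profiles
$$H^k(x)=\max\Big(h_-(x),\ \inf_{y\in\Omega}\big(H(y)+k|x-y|\big)\Big)$$
increase to $H$, so the plates $P^k$ exhaust $P$.

The solutions $U^k$ have bounded energy. Along a subsequence, they converge weakly in $H^1_{\rm loc}(P)$ and in $H^1$ of the core to some $U\in X$, with $1_{P^k}e(U^k)\rightharpoonup e(U)$ in $L^2(P)$. Every $\varphi\in X$ restricts to a test function on $P^k$, so $U$ solves (4).

Thus $H^k$ approximates $H$ for the distance introduced above. Each $H_n$ may therefore be replaced by a Lipschitz profile at distance at most $1/n$. $\square$

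## 4. Worst-case design under uncertainties over the thickness

Let the nominal thickness $h$ be Lipschitz, with $0<h_{min}\le h\le h_{max}$. Let $0<m\le h_{min}/2$, take $h_0=h_{min}/2$, and fix $\ell\in V^*$. We move the two faces of the plate vertically and symmetrically, and bound only the amplitude of this motion. The worst-case cost of the three-dimensional plate is
$$\mathcal J_\varepsilon(h)=\sup\big\{F(u_{\varepsilon,h+s})\ ;\ s\in W^{1,\infty}(\Omega),\ \|s\|_{L^\infty}\le m\big\},$$
where $u_{\varepsilon,H}$ is the mean displacement associated with (4).

**Theorem 5.** *Under these assumptions:*

*(i) As $\varepsilon\to0$, $\mathcal J_\varepsilon(h)$ converges to*
$$\mathcal J^*(h)=\max\big\{F(u_B)\ ;\ (h-m)A\le B\le(h+m)A\ \text{ a.e.}\big\}. \tag{15}$$

*(ii) Define*
$$\widetilde{\mathcal J}^*(h)=\mathcal C(h)+m\int_\Omega|e(u_h)|_A\,|e(p_h)|_A\,dx. \tag{16}$$
*There is a constant $C$, independent of $h$ and $m$ within the above bounds, such that*
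$$|\mathcal J^*(h)-\widetilde{\mathcal J}^*(h)|\le Cm^2,\qquad|\mathcal J(h)-\widetilde{\mathcal J}(h)|\le Cm^2 .$$

*(iii) For fixed $h$, we have $\mathcal J^*(h)-\mathcal J(h)=o(m)$ as $m\to0$ if and only if $e(u_h)$ and $e(p_h)$ are linearly dependent at almost every point of $\Omega$.*

*Proof.* (i) Use Theorem 1 with $h_\pm=h\pm m$, and the weak continuity of $F$. Its first part, applied to almost maximizing profiles, shows that $\limsup\mathcal J_\varepsilon(h)=F(u_B)$ for some $B$ admissible in (15). Its second part, with $\theta=h+m$, shows that $\liminf\mathcal J_\varepsilon(h)\ge F(u_B)$ for every admissible $B$. So the limit exists and the maximum is attained.

(ii) Write $B=hA+G$, with $-mA\le G\le mA$. Subtracting the equations for $u_B$ and $u_h$ gives
$$\int_\Omega hAe(u_B-u_h):e(v)=-\int_\Omega Ge(u_B):e(v)\qquad\forall v\in V.$$
Hence $\|u_B-u_h\|_V\le Cm$. Taking $v=p_h$ and using (2), we get, uniformly in $G$,
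$$F(u_B)=\mathcal C(h)+\int_\Omega Ge(u_h):e(p_h)\,dx+O(m^2). \tag{17}$$

The constraint on $G$ says that $A^{-1}G$ is self-adjoint, with norm at most $m$, for the Euclidean structure $|\cdot|_A$. Thus
$$Ge(u_h):e(p_h)\le m\,|e(u_h)|_A|e(p_h)|_A.$$
Equality holds when $A^{-1}G/m$ is the orthogonal reflection which exchanges the unit vectors $e(u_h)/|e(u_h)|_A$ and $e(p_h)/|e(p_h)|_A$. Where these coincide, or where one strain vanishes, take the identity instead. This choice is measurable, which proves the first estimate. The second one follows from (17) by restricting to $G=sA$ with $|s|\le m$.

(iii) By (ii),
$$\mathcal J^*(h)-\mathcal J(h)=m\int_\Omega\big(|e(u_h)|_A|e(p_h)|_A-|Ae(u_h):e(p_h)|\big)\,dx+O(m^2).$$
The claim is the equality case of the Cauchy–Schwarz inequality. $\square$

**Remark 1.** For a fixed Lipschitz $s$, Theorem 1 with $h_-=h_+=h+s$ gives back the plane stress model. Lipschitz perturbations are dense for almost everywhere convergence. Hence
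$$\mathcal J(h)=\sup_s\,\lim_{\varepsilon\to0}F(u_{\varepsilon,h+s}),\qquad\mathcal J^*(h)=\lim_{\varepsilon\to0}\,\sup_sF(u_{\varepsilon,h+s}).$$
The linearization of [1] is thus correct for the model in which it is carried out. The discrepancy comes from the order of the two operations.

**Remark 2.** Formula (16) uses the same two states as (3). The formulas agree for the compliance, since then $p_h=-u_h$.

They differ most where the two strains are orthogonal. This is the optimality condition for $\mathcal C$ without a volume constraint, wherever the bounds on $h$ are inactive. In such a region the penalty density in (3) vanishes, while that in (16) vanishes only where one of the strains does.

**Example 1.** Let $\Omega=(0,1)^2$ be clamped on $\{x_1=0\}$, let $\mathbb A$ (hence $A$) be the identity, and let $h$ be constant. The plate is pulled on its right side, and the cost is its mean shear:
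$$\ell(v)=\int_{\{x_1=1\}}v_1\,ds,\qquad F(v)=\int_{\Gamma_N}(v_1n_2+v_2n_1)\,ds=2\int_\Omega e_{12}(v)\,dx .$$
Then $u_h=(x_1/h,0)$ and $p_h=(0,-2x_1/h)$ have orthogonal strains. So $\mathcal C(h)=\widetilde{\mathcal J}(h)=0$ and $\mathcal J(h)=O(m^2)$. In contrast,
$$\mathcal J^*(h)=\frac{\sqrt2\,m}{h^2-m^2}.$$

Indeed, the loads $\ell\pm F/\sqrt2$ both have compliance $2$ when $B=A$. For $B$ admissible in (15), their compliances therefore lie between $2/(h+m)$ and $2/(h-m)$. The difference of these compliances is $2\sqrt2\,F(u_B)$, which gives the upper bound.

It is attained by $B=h\,\mathrm{Id}-m\mathcal R$, where $\mathcal R$ is the reflection exchanging $\mathbf e_1\otimes\mathbf e_1$ and $\sqrt2\,\mathbf e_1\odot\mathbf e_2$. For this tensor, $u_B=x_1(h,\sqrt2\,m)/(h^2-m^2)$.

## 5. Thin limits in bending

We keep the plates and the space $X$ of Section 3.1, and now apply a transverse load $f\in L^2(\Omega)$. The right-hand side of (4) becomes $\int_\Omega f\widetilde\varphi\,dx$, where $\widetilde\varphi$ is $\varepsilon$ times the mean of $\varphi_3$ across the core. By symmetry, $U_3$ is even and $U'$ is odd in $x_3$. The deflection and the bending moment are
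$$u=\widetilde U,\qquad M=-\int z\,\sigma'\,dz .$$

Let $V_b=\{v\in H^2(\Omega)\ ;\ v=0,\ \nabla v=0\text{ on }\Gamma_D\}$, with the norm $\|\nabla^2v\|_{L^2}$. We say that the plates *converge in bending to* $D$ if, for every $f$, we have $u_n\rightharpoonup u$ and $M_n\rightharpoonup D\nabla^2u$ in $L^2(\Omega)$, where $u\in V_b$ solves
$$\int_\Omega D\nabla^2u:\nabla^2v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V_b.$$

**Theorem 6.** *Let $\varepsilon_n\to0$. For every sequence of profiles, a subsequence of the plates converges in bending to a symmetric tensor field $D$ with*
$$\frac{h_-^3}{12}A\le D\le\frac{h_+^3}{12}A\qquad\text{a.e. in }\Omega.$$
*Conversely, every such measurable field is the limit in bending of plates $(\varepsilon_n,H_n)$ with Lipschitz profiles.*

*Proof.* For $v\in H^2$, set $\Lambda v=(-x_3\nabla v,v)/\varepsilon$. Then $e(\Lambda v)=-z\nabla^2v$ and $\widetilde{\Lambda v}=v$. Testing with $\Lambda v$ gives the analogue of (6):
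$$\int_\Omega M:\nabla^2v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V_b. \tag{18}$$

• *A substitute for Lemma 2.* Let $U\in X$ with $\|e(U)\|_P\le1$. Fix $\omega\in\mathcal C_c^\infty(-h_0/2,h_0/2)$, nonnegative and with integral $1$. Set
$$a=\varepsilon\int\omega\,U_3\,dz,\qquad\vartheta=\int\dot\omega\,U'\,dz .$$
Both vanish on $\Gamma_D$, and
$$e(\vartheta)=\int\dot\omega\,e(U)'\,dz,\qquad\nabla a-\vartheta=2\varepsilon\int\omega\,(e(U)\mathbf e_3)'\,dz.$$
The planar Korn inequality and the Poincaré inequality on vertical sections give
$$\|\vartheta\|_{H^1}\le C,\qquad\|\nabla a-\vartheta\|_{L^2}\le C\varepsilon,\qquad\|\varepsilon U_3-a\|_P\le C\varepsilon^2. \tag{19}$$
In particular $\|\widetilde U\|_{L^2}\le C$. As $\varepsilon\to0$, the functions $\widetilde U$ are precompact in $L^2$, and their limits $u$ belong to $V_b$, with $\|u\|_{V_b}\le C$.

On $O\Subset\Omega$, let $v$ be the convolution of $a$ with an even mollifier of width $\varepsilon$. By (19), $\|\nabla^2v\|_{L^2(O)}\le C$. For $|y|\le\varepsilon$, (19) also shows that
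$$a(x+y)+a(x-y)-2a(x)=\int_0^1y\cdot\big(\nabla a(x+ty)-\nabla a(x-ty)\big)\,dt$$
is $O(\varepsilon^2)$ in $L^2(O)$. Hence $\|v-a\|_{L^2(O)}\le C\varepsilon^2$, and $v\rightharpoonup u$ in $H^2(O)$ whenever $\widetilde U\to u$.

Suppose now that $U$ has the bending symmetry. Put $W=U-\Lambda v$ and $\psi=\int_0^{x_3}W_3$. Above $O$, we have $\|W_3\|_P\le C\varepsilon$. The field $W+\nabla\psi$ has vertical component $2W_3$. Its horizontal part is odd in $x_3$, with $x_3$-derivative $2(e(U)\mathbf e_3)'$. Therefore, above $O$,
$$\|W+\nabla\psi\|_P\le C\varepsilon,\qquad\|\psi\|_P\le C\varepsilon^2. \tag{20}$$

Lemma 3 (i) holds with the same test field. The proof of Lemma 3 (ii) applies with (20) in place of Lemma 2 and $-z\nabla v_n$ in place of $u_n$. Its conclusion holds with $-z\nabla^2u$ in place of $e(u)$.

• *Compactness.* Extract a subsequence such that $u_n\to Sf$ and $M_n\rightharpoonup Tf$ for all $f\in L^2$. By (19) and (18),
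$$\|Sf\|_{V_b}^2+\|Tf\|_{L^2}^2\le C\int_\Omega f\,Sf,\qquad\|f\|_{V_b^*}\le\|Tf\|_{L^2}.$$
So $S$ and $T$ extend continuously to $V_b^*$, and $S$ becomes an isomorphism onto $V_b$. In particular, $S(L^2)$ is dense in $V_b$.

For two loads in $L^2$, test the first equation with $\varphi=\zeta W_n^\sharp+\psi_n^\sharp\nabla\zeta$. By (20), $\widetilde\varphi\to0$ in $L^2$, and (7) gives
$$\int_{P_n}\zeta\,\sigma_n:e(U_n^\sharp)=\int_\Omega\zeta\,M_n:\nabla^2v_n^\sharp+o(1)\longrightarrow\int_\Omega\zeta\,Tf:\nabla^2u^\sharp.$$
The limit follows from (18) with $v=\zeta v_n^\sharp$ and Rellich's theorem.

This is the analogue of (8). The analogue of (9) follows on $S(L^2)$, and on $V_b$ by density. As before, it yields $TS^{-1}u=D\nabla^2u$ with $D$ symmetric.

Now use (10) with $-z\xi$ in place of $\xi$. We obtain (11) for $D$ and $\nabla^2u$, with $\theta$ replaced by the weak-$*$ limit of $H_n^3/12$, and $h_-$ by $h_-^3/12$. These inequalities extend to all $u\in V_b$ by density. Taking $u$ locally quadratic gives the bounds on $D$.

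• *Realization.* Use the construction of Section 3.4, writing the eigenvalues of $D$ as $b_j^3/12$ and taking $\theta=b_3$. Outside the squares, the bounds just proved give $D^\eta=h_-^3A/12$.

Inside a square, the same two tests give (13) with $-z\nabla^2u$ in place of $e(u)$. Multiplying by $-z$ and integrating, we find
$$\|(D^\eta-D)\nabla^2u\|_{L^2(Q)}\le C\sqrt\eta\,\|u\|_{V_b},$$
first for $u\in S(L^2)$, then for all $u\in V_b$. Take $u$ quadratic on $Q$. The diagonal argument and the approximation by Lipschitz profiles are unchanged. $\square$

**Remark 3.** The profiles of Section 3.4 have steep, narrow grooves on several scales. Theorem 5 therefore describes what a tolerance on the amplitude alone can guarantee, within linear elasticity. If the slope of the faces is also bounded, $\mathcal J^*$ remains an upper bound for the limiting worst case, but we do not determine the exact value. Nor do we characterize the bending rigidities at a prescribed volume, or the pairs $(B,D)$ produced by a single sequence of profiles.
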